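\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\x}{\mathbf{x}}

\title{A Short Proof of the Kernel Alignment Regret Bound\\ for Online Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Li and Liao's guarantees for POMDR, an online kernel learning algorithm for the hinge loss. Write $\mathcal{A}_T$ for the kernel alignment. When the spectrum of the kernel matrix decays exponentially, POMDR stores $O(\ln T)$ examples and has regret $O(\sqrt{\mathcal{A}_T})$. On arbitrary data, it stores at most $B$ examples and has regret $O(\sqrt{\mathcal{A}_T}+\sqrt{T\mathcal{A}_T/B})$. We obtain the size of the budget from one determinant inequality, with no case analysis, and the regret of both phases of the algorithm from the ordinary gradient descent inequality. Both kernel alignment bounds keep their published constants. We also correct one constant in an intermediate bound.
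\end{abstract}

\section{Introduction}

Online kernel learning fits a function from a reproducing kernel Hilbert space $\mathcal{H}$ to a stream of examples. In round $t$, the learner scores an instance $\x_t$ with a hypothesis $f_t$, sees a label $y_t\in\{-1,1\}$, and pays the hinge loss $\ell(f_t(\x_t),y_t)=\max\{0,1-y_tf_t(\x_t)\}$. Its \emph{regret} against a fixed $f$ is
\[
\Reg(f)=\sum_{t=1}^T\bigl[\ell(f_t(\x_t),y_t)-\ell(f(\x_t),y_t)\bigr].
\]
Gradient descent guarantees $O(\sqrt T)$ regret \cite{Zin}, but it may have to store every example.

Li and Liao \cite{LL} showed that regret and memory can both be much smaller on favorable data. Their algorithm, POMDR, runs optimistic mirror descent \cite{Chi,RS} and uses the approximate linear dependence (ALD) test \cite{EMM} to decide which examples to store. To count these examples, they isolate the least eigenvalue of a Gram matrix and work through four cases. To bound the regret, they split each round into three terms, apply a Bregman divergence lemma twice, and repeat the argument for the second phase. \emph{How much of this analysis does the result need?}

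In this paper, we prove the result without these steps. Table~\ref{tab} lists what replaces them. For the budget, it suffices to take the $n$-th root of a determinant. For the regret, the auxiliary sequence of POMDR is plain projected gradient descent, and the optimistic step contributes a term that can be computed exactly.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Step & Li and Liao \cite{LL} & This paper\\
\midrule
Size of the budget & four cases, two by contradiction & one inequality\\
Regret in a round & three terms, two Bregman inequalities & one expanded square\\
The two phases & analyzed separately & one lemma\\
Sum over learning rates & index shift and three estimates & one integral\\
ALD error & orthogonality relations & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\caption{The two analyses of POMDR.}
\label{tab}
\end{table}

We recover the budget theorem and the kernel alignment regret bound \cite[Theorem 1 and Corollary 1]{LL} in full, as well as the exponential-decay case of \cite[Theorem 2]{LL}. Our statements differ from the printed ones in two places. First, we state the normalization $\kappa(\x,\x)\le1$, which the original proof uses tacitly. Second, in the general case of \cite[Theorem 2]{LL}, the coefficient $3$ of the last term becomes $10/3$. Appendix~\ref{app:ex} shows that the printed bounds are false without the normalization, and that the coefficient $3$ is false even with it.

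\section{Related Work}

The ALD test is due to Engel, Mannor and Meir \cite{EMM}. Sun, Gomez and Schmidhuber \cite{SGS} observed that it forces a large Gram determinant, and used this to count the stored examples for i.i.d.\ data. Related determinant estimates appear in the study of greedy bases \cite{DPW}. Li and Liao \cite{LL} removed the i.i.d.\ assumption by means of Cauchy interlacing, and later applied their theorem to regression \cite{LLreg}. Our budget proof keeps the determinant and interlacing, and connects them directly.

Our regret proof uses Zinkevich's inequality \cite{Zin} and a standard type of estimate for adaptive learning rates \cite{ACG}. Viewing an optimistic prediction as a base prediction minus a multiple of the hint is an idea used by Cutkosky \cite{Cut}. Kernel alignment regret bounds go back to \cite{Liao}. As in \cite{LL}, we treat the alignment as a variance and apply Jensen's inequality over a sliding window. We apply it to a different convex function, which lowers the leading constant from $4$ to $3$.

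\section{Problem Setting}

Let $\kappa$ be a positive semidefinite kernel on $\mathbb{R}^d$ with $\kappa(\x,\x)\le D\le 1$. Any bounded kernel can be scaled to this form. Norms and inner products of functions are those of its Hilbert space $\mathcal{H}$. Competitors lie in the ball $\mathbb{H}=\{f:\|f\|\le U\}$, and $\Pi$ is the projection onto $\mathbb{H}$. We write $[a]_+=\max\{a,0\}$.

The examples $(\x_t,y_t)_{t\le T}$ are arbitrary. Their kernel matrix $\mathbf{K}_T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_T$, and $\mathbf{Y}_T$ is the vector of labels. Put $z_t=-y_t\kappa(\x_t,\cdot)$ and $\mu=\frac1T\sum_t z_t$. The \emph{kernel alignment} is
\[
\mathcal{A}_T=\operatorname{tr}\mathbf{K}_T-\frac1T\mathbf{Y}_T^\top\mathbf{K}_T\mathbf{Y}_T
=\sum_{t=1}^T\|z_t-\mu\|^2 .
\]
Let $\nabla_t=z_t$ if the loss in round $t$ is positive, and $\nabla_t=0$ otherwise. This is a subgradient of the loss at $f_t$, so
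\begin{equation}\label{eq:lin}
\Reg(f)\le\sum_{t=1}^T\langle f_t-f,\nabla_t\rangle .
\end{equation}

\section{Algorithm}

We recall POMDR from \cite{LL}. Its regularizer is $\|f\|^2/(2\eta_t)$, so its two mirror descent steps are
\begin{equation}\label{eq:upd}
f_t=f'_{t-1}-\eta_t\bar\nabla_t,\qquad
f'_t=\Pi\bigl(f'_{t-1}-\eta_t\tilde\nabla_t\bigr),\qquad f'_0=0 .
\end{equation}
The function $f'_t$ is supported on a set $S$ of stored examples, the \emph{budget}, which starts empty. If $\nabla_t=0$, then $\tilde\nabla_t=0$ and nothing is stored. The other rounds depend on the phase.

\subsection{POMD}

In the first phase, let $\alpha_t$ be the squared distance from $\kappa(\x_t,\cdot)$ to $\operatorname{span}\{\kappa(\x,\cdot):\x\in S\}$. By convention, $\alpha_t=D$ if $S$ is empty. The ALD test asks whether
\[
\alpha_t\le\alpha:=DT^{-2\zeta},\qquad \zeta\in(0,1].
\]
If so, $\tilde\nabla_t$ is the orthogonal projection of $\nabla_t$ onto that span. If not, the example is stored and $\tilde\nabla_t=\nabla_t$.

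\subsection{OMDR}

The second phase starts if $|S|$ reaches a threshold $B_0=\Theta(\ln T)$. From then on, $\tilde\nabla_t=\nabla_t$ and every example with positive loss is stored. Whenever $|S|$ reaches an even threshold $B>B_0$, the newer half of $S$ is removed. The coefficient of each removed instance passes to the retained instance with which it has the largest kernel value, and $f'_t$ is rescaled to norm $U$. Our regret proof uses only that the result lies in $\mathbb{H}$.

The $N$ removals cut the rounds into \emph{epochs} $I_0,\dots,I_N$. Each removal discards $B/2$ examples, so $N\le 2T/B$.

\subsection{Optimistic Estimator and Learning Rate}

Fix a constant integer $M$ with $1\le M\le T$. Set $\bar\nabla_1=0$. For $t\ge2$, let $\bar\nabla_t$ be the mean of the last $\min\{M,t-1\}$ of the vectors $z_1,\dots,z_{t-1}$. Define
\[
\delta_t=\bigl[\|\nabla_t-\bar\nabla_t\|^2-\|\bar\nabla_t\|^2\bigr]_+
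=\bigl[\|\nabla_t\|^2-2\langle\nabla_t,\bar\nabla_t\rangle\bigr]_+,
\qquad \Delta=\sum_{t=1}^T\delta_t,
\]
and define $\tilde\delta_t$ likewise with $\tilde\nabla_t$ in place of $\nabla_t$. Both $\delta_t$ and $\tilde\delta_t$ are at most $3D$. For $t\in I_j$, the learning rate is
\begin{equation}\label{eq:eta}
\eta_t=\frac{U}{\sqrt{\varepsilon_j+\sum_{\tau\in I_j,\,\tau<t}\tilde\delta_\tau}},
\qquad \varepsilon_0=3,\qquad \varepsilon_j=\max_{\tau\in I_j}\delta_\tau\quad(j\ge1).
\end{equation}
For $j\ge1$, this rule from \cite{LL} refers to future rounds and presupposes $\varepsilon_j>0$. We analyze it as given. Remark~\ref{rem} supplies a rule that uses only the past.

\section{Main Results}

We first count the examples stored by the ALD test, and then bound the regret.

\subsection{The Size of the Budget}

\begin{theorem}\label{thm:budget}
Let $S$ be built by applying the ALD test, with any threshold $\alpha>0$, in any subset of the rounds.
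\begin{enumerate}
\item[(i)] If $\lambda_i\le R_0r^i$ for all $i$, where $0<r<1$, then
$|S|\le\max\bigl\{1,\ 2\ln(R_0/\alpha)/\ln r^{-1}\bigr\}$.
\item[(ii)] If $\lambda_i\le R_0i^{-p}$ for all $i$, where $p>0$, then
$|S|\le\max\bigl\{1,\ \mathrm{e}\,(R_0/\alpha)^{1/p}\bigr\}$.
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{LL} also assumes $\kappa\ge A>0$. Its bounds have no maximum, and have $C_1R_0$ and $C_2R_0$ in place of $R_0$. They follow from ours with $C_1=C_2=D/A$, since $\lambda_1\ge A$ and $\alpha\le D$ make them larger than $1$. As in \cite{LL}, \emph{exponential decay} will mean hypothesis (i) with $r$ fixed and $R_0=\Theta(T)$.

\begin{proof}
Let $|S|=n+1\ge2$. Let $G$ be the Gram matrix of the stored examples other than the first, with eigenvalues $\nu_1\ge\dots\ge\nu_n$. Then
\begin{equation}\label{eq:det}
\alpha^n<\det G=\nu_1\cdots\nu_n\le\lambda_1\cdots\lambda_n .
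\end{equation}
Indeed, by Gram--Schmidt, $\det G$ is the product of the squared distances of these $n$ feature vectors from the spans of their predecessors, and each factor exceeds $\alpha$. For the last inequality, pad the top $i$ eigenvectors of $G$ with zeros. Their span contains a unit vector $v$ orthogonal to the top $i-1$ eigenvectors of $\mathbf{K}_T$, so $\nu_i\le v^\top\mathbf{K}_Tv\le\lambda_i$.

Take $n$-th roots in \eqref{eq:det}. The two hypotheses give, respectively,
\[
\alpha<R_0\,r^{(n+1)/2}
\qquad\text{and}\qquad
\alpha<R_0\,(n!)^{-p/n}\le R_0\Bigl(\frac{\mathrm{e}}{n+1}\Bigr)^{p},
\]
where we used $(n+1)^n/n!=\prod_{i=1}^n(1+1/i)^i\le \mathrm{e}^n$. Solving for $n+1$ proves both claims.
\end{proof}

\subsection{Regret Bound}

By \emph{complexity} we mean space and time per round, with the accounting implicit in \cite{LL}: a kernel evaluation costs $O(d)$, the cost of a removal is averaged over its epoch, and $B_0^2=O(dB)$.

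\begin{theorem}\label{thm:reg}
Let $\zeta=1$. For every sequence of examples and every $f\in\mathbb{H}$, POMDR satisfies
\[
\Reg(f)\le 3U\sqrt{\Delta}+9U+\frac{10}{3}U\sqrt{\frac{2T\Delta}{B}},
\]
and its complexity is $O(dB)$. If the eigenvalues decay exponentially and $B_0$ exceeds the bound in Theorem~\ref{thm:budget}(i), then the last term can be omitted and the complexity is $O(d\ln T+\ln^2T)$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Lemma~\ref{lem:align} shows that $\Delta\le3\mathcal{A}_T+4D$. Hence $\frac{10}{3}\sqrt\Delta\le6\sqrt{\mathcal{A}_T+2D}$, which gives the kernel alignment bound with the constants of \cite{LL}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:reg},
\[
\Reg(f)\le 6U\sqrt{\mathcal{A}_T+2D}+9U+6U\sqrt{\frac{2T(\mathcal{A}_T+2D)}{B}} .
\]
Under exponential decay, with $B_0$ as above, the last term can be omitted.
\end{corollary}

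Taking $B$ of order $\sqrt{\mathcal{A}_TT}$ gives regret $O((\mathcal{A}_TT)^{1/4})$ at complexity $O(d\sqrt{\mathcal{A}_TT})$, provided that $\mathcal{A}_T\ge1$.

\begin{remark}\label{rem}
Corollary~\ref{cor} does not depend on the look-ahead in \eqref{eq:eta}. It still holds if, after the first removal, the algorithm uses
\[
\eta_t=\frac{U\sqrt{2T/B}}{\sqrt{3D+\sum_{\tau<t}\delta_\tau}} .
\]
We verify this at the end of Appendix~\ref{app:proof}.
\end{remark}

\section{Conclusion}

The guarantees of POMDR rest on three independent estimates. A Gram determinant bounds the budget, the gradient descent inequality bounds the regret in terms of $\Delta$, and Jensen's inequality bounds $\Delta$ by the alignment. The regret argument applies equally to any removal rule that discards half of the budget and returns a hypothesis in $\mathbb{H}$.

\appendix

\section{Basic Lemmas}

\begin{lemma}\label{lem:epoch}
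Fix an epoch $I=I_j$, put $\varepsilon=\varepsilon_j$, and let $V\ge\max\{\varepsilon,\sum_{t\in I}\tilde\delta_t\}$. For every $f\in\mathbb{H}$,
\[
\sum_{t\in I}\langle f_t-f,\tilde\nabla_t\rangle\le 3U\sqrt V+\tfrac13U\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
Expand $\|f'_t-f\|^2\le\|f'_{t-1}-f-\eta_t\tilde\nabla_t\|^2$, where $f'_t$ is taken before any removal. Since $f_t=f'_{t-1}-\eta_t\bar\nabla_t$, we get
\begin{equation}\label{eq:step}
\langle f_t-f,\tilde\nabla_t\rangle\le
\frac{\|f'_{t-1}-f\|^2-\|f'_t-f\|^2}{2\eta_t}
+\frac{\eta_t}{2}\underbrace{\bigl(\|\tilde\nabla_t\|^2-2\langle\tilde\nabla_t,\bar\nabla_t\rangle\bigr)}_{\le\,\tilde\delta_t}.
\end{equation}
The squared distances are at most $4U^2$, and $\eta_t$ is nonincreasing on $I$. Summation by parts therefore bounds the sum of the first terms by $2U^2/\min_{t\in I}\eta_t\le2U\sqrt{V+\varepsilon}$.

Let $s_t$ be the partial sums of $\tilde\delta_t$ within $I$. Since $\tilde\delta_t\le\varepsilon$, we have $\eta_t\le U/\sqrt{\max\{\varepsilon,s\}}$ for $s\in[s_{t-1},s_t]$. Thus
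\[
\sum_{t\in I}\frac{\eta_t\tilde\delta_t}{2}\le\frac U2\int_0^V\frac{\mathrm{d}s}{\sqrt{\max\{\varepsilon,s\}}}
=U\sqrt V-\tfrac12U\sqrt\varepsilon .
\]
Add the two bounds. The claim follows because $V\ge\varepsilon$ implies $\sqrt{V+\varepsilon}\le\sqrt V+(\sqrt2-1)\sqrt\varepsilon$, and $2\sqrt2-\frac52<\frac13$.
\end{proof}

\begin{lemma}\label{lem:align}
$\Delta\le3\mathcal{A}_T+4D$.
\end{lemma}

\begin{proof}
Let $Q(v)=\frac32\|v-\mu\|^2-\frac12\|v\|^2$ and $q=[Q]_+$. Then $q$ is convex and $0\le q(v)\le\frac32\|v-\mu\|^2$. Expanding squares shows that, for all $z,h\in\mathcal{H}$,
\begin{align*}
3\|z-\mu\|^2+Q(h)-\bigl(\|z-h\|^2-\|h\|^2\bigr)
&=\tfrac12\|2z+h-3\mu\|^2+\tfrac12\|h\|^2\\
&=Q(z)+\tfrac34\|z+h-2\mu\|^2+\tfrac14\|z+h\|^2 .
\end{align*}
So this quantity is at least $q(z)$. With $z=z_t$ and $h=\bar\nabla_t$, we obtain
\[
\delta_t\le3\|z_t-\mu\|^2-q(z_t)+q(\bar\nabla_t).
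\]
This includes the rounds with $\delta_t=0$, since the right side is nonnegative. By Jensen's inequality, $\sum_{t>M}q(\bar\nabla_t)\le\sum_{t=1}^Tq(z_t)$. Hence
\[
\sum_{t>M}\delta_t\le3\sum_{t>M}\|z_t-\mu\|^2+\frac32\sum_{t\le M}\|z_t-\mu\|^2 .
\]

For $2\le t\le M$, the vector $\bar\nabla_t$ is the mean of $z_1,\dots,z_{t-1}$. As in \cite{Wel}, appending $z_t$ therefore raises $\min_v\sum_\tau\|z_\tau-v\|^2$ by
\[
\min_v\bigl\{(t-1)\|v-\bar\nabla_t\|^2+\|v-z_t\|^2\bigr\}=\frac{t-1}{t}\|z_t-\bar\nabla_t\|^2 .
\]
For $t\ge3$ this is at least $\frac23\delta_t$. Together with $\delta_1\le D$ and $\delta_2\le3D$, it gives
\[
\sum_{t\le M}\delta_t\le4D+\frac32\sum_{t\le M}\|z_t-\mu\|^2 .
\]
Adding the bounds for $t>M$ and $t\le M$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{app:proof}

\begin{proof}
We bound \eqref{eq:lin} one epoch at a time. On $I_0$,
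\[
\|\nabla_t-\tilde\nabla_t\|\le1/T,\qquad
\|\tilde\nabla_t\|\le\|\nabla_t\|,\qquad
\|f_t-f\|\le2U+\eta_t\le3U .
\]
The first two inequalities give $\tilde\delta_t\le\delta_t+2/T$, so Lemma~\ref{lem:epoch} applies with $V=\Delta+3$. By Cauchy--Schwarz, replacing $\tilde\nabla_t$ with $\nabla_t$ costs at most $3U$ in total. Thus
\[
\sum_{t\in I_0}\langle f_t-f,\nabla_t\rangle
\le3U\sqrt{\Delta+3}+\frac{U}{\sqrt3}+3U\le3U\sqrt\Delta+9U .
\]
On $I_j$ with $j\ge1$, we have $\tilde\nabla_t=\nabla_t$ and $\varepsilon_j\le\Delta_j:=\sum_{t\in I_j}\delta_t$. By Lemma~\ref{lem:epoch} with $V=\Delta_j$, these epochs contribute at most
\[
\frac{10}{3}U\sum_{j=1}^N\sqrt{\Delta_j}\le\frac{10}{3}U\sqrt{N\Delta}.
\]
Always $N\le2T/B$. Under exponential decay, Theorem~\ref{thm:budget} keeps $|S|$ below $B_0$, so the first phase never ends and $N=0$. This proves both regret bounds.

A round of the first phase costs $O(dB_0+B_0^2)=O(d\ln T+\ln^2T)$ when the inverse Gram matrix of $S$ is updated by the block inverse formula. A round of the second phase costs $O(dB)$ when $\|f'_t\|$ is updated incrementally. A removal takes $O(dB)$ space and $O(dB^2)$ time, and it ends an epoch of at least $B/2$ rounds.
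\end{proof}

For Remark~\ref{rem}, put $\rho=2T/B$ and sum \eqref{eq:step} with the new learning rate. In each of the $N\le\rho$ later epochs, the distance terms total at most $2U\sqrt{(\Delta+3D)/\rho}$. Since $\delta_t\le3D$, the other terms total at most $\frac12U\sqrt\rho\int_0^\Delta s^{-1/2}\,\mathrm{d}s=U\sqrt{\rho\Delta}$ over all these epochs. By Lemma~\ref{lem:align}, the sum is at most $3U\sqrt{\rho(3\mathcal{A}_T+7D)}\le6U\sqrt{\rho(\mathcal{A}_T+2D)}$, as required.

\section{Why the Two Corrections Are Needed}\label{app:ex}

The proofs above do not use this section. Both examples take $M=\zeta=1$ and the linear kernel, and all kernel values on the data are positive.

\paragraph{The normalization.}
In one dimension, take $\x_t>0$ and let $u_t=y_t\x_t$ run through $1,2,4,\dots,2^m,-2^m$, so that $D=4^m$. Choose $U$ small enough that every loss is positive. Then $\tilde\nabla_t=\nabla_t$, and $\eta_t=U/2$ for $t\ge2$. Consequently,
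\[
\Reg(0)\ge-U\sum_t|u_t|-\frac U2\sum_{t\ge2}u_tu_{t-1}\ge\frac{UD}{6}-3U\sqrt D .
\]
But $\Delta$ and $\mathcal{A}_T$ are $O(D)$, and $T=O(\ln D)$. So the regret bounds fail for large $D$.

\paragraph{The coefficient $3$.}
Let $D=1$ and $U=1/3$. For a large even $m$, put $B=m^2$, $L=2^m$ and $T=B+LB/2$. Then $B_0=\Theta(\ln T)<B$. The first $B$ instances are $e_1$ and $(e_1+e_i)/2$ for $2\le i\le B$, all labeled $+1$, where the $e_i$ are orthonormal. They are followed by $L$ identical blocks of length $B/2$. In a block, $\x_t=|u_t|e_1$ and $y_t=\operatorname{sign}u_t$, where $u_t$ runs through
\[
\underbrace{2^{-m},2^{1-m},\dots,\tfrac14}_{\text{first ramp}},\quad-\tfrac12,\quad
\underbrace{2^{-m},2^{1-m},\dots,1}_{\text{second ramp}},\quad
\underbrace{-2^{-m},\dots,-2^{-m}}_{\text{padding}} .
\]

Run POMDR with $\varepsilon_j=\frac12$ for $j\ge1$. Then $\|f_t\|\le(1+\sqrt2)U<1$, so all losses are positive. Every example is stored, and the blocks are the epochs $I_1,\dots,I_L$. In a block, $\delta_t=\frac12$ at the entry $-\frac12$, and the other $\delta_t$ sum to $O(2^{-m})$. Thus the run obeys \eqref{eq:eta}. As $m\to\infty$, the learning rate is $\sqrt2U+o(1)$ up to and including that entry, and $U+o(1)$ afterwards.

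The removal at the end of a block passes all of the block's coefficients to $e_1$. The $B/2-O(m)$ padding coefficients are each $-U+o(1)$, since each projection during the padding rescales by $1-O(2^{-m})$. Everything else contributes a vector of norm $O(m)$. Hence the next block starts from $f'=-Ue_1+o(1)$.

In that block, up to $o(1)$, the first ramp moves $f'$ to $(1/\sqrt2-1)Ue_1$, the entry $-\frac12$ returns it to $-Ue_1$, and the second ramp moves it to $Ue_1$. Along a ramp with rate $\eta$ and last entry $H$, we have $f_t=(-U+\frac32\eta u_t)e_1+o(1)$. The ramp's regret against $f=Ue_1$ is therefore $4UH-2\eta H^2+o(1)$. The entry $-\frac12$ has regret $(\frac{3\sqrt2}{8}-1)U+o(1)$, and the padding has regret $o(1)$. The total for the block is $(2+\frac{\sqrt2}{4})U+o(1)$.

Since $\Delta=(\frac12+o(1))L$ and $2T/B=L+2$, we conclude that
\[
\Reg(Ue_1)=\Bigl(2\sqrt2+\frac12+o(1)\Bigr)U\sqrt{\frac{2T\Delta}{B}},
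\]
while $3U\sqrt\Delta+9U$ is of lower order. The coefficient must therefore be at least $2\sqrt2+\frac12=3.328\ldots$. This is exactly the value given by the proof of Lemma~\ref{lem:epoch} before rounding to $10/3$.

\end{document}
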